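# On the Limits of Simulating $k$-Wise Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-wise statistical query (SQ) asks for the expectation of a bounded function of $k$ independent samples. Feldman and Ghazi [FG17] gave two ways to simulate such a query with unary ones. The first costs about $\gamma^{k-1}$ when all input distributions have density at most $\gamma$ relative to one central distribution. The second achieves accuracy $\tau$ using tolerance $\tau^{O(b)}$ when the query function has a $b$-bit randomized protocol.

We prove a converse of the first reduction that holds for *every* class of distributions. Any simulation of all $k$-wise queries, with polynomial dependence on the accuracy, can be replaced by one that first learns a center and then applies the reduction. The loss is a polynomial and a factor $\gamma^\epsilon$, for any fixed $\epsilon>0$. An example shows that this factor cannot be lowered to $\exp((\log\gamma)^{1-\epsilon})$. It follows that the hierarchy collapses upward: if $r$-wise queries simulate all $(r+1)$-wise queries over a class, then they simulate every fixed arity, with a loss of the same form. We also show that the exponent in the second reduction is optimal, using functions built from algebraic geometry codes.

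## 1 Introduction

In the statistical query model of Kearns [Kea98], an algorithm has no direct access to samples from the input distribution $D$ over a domain $X$. It submits a function $\psi:X\to[-1,1]$ and receives $D[\psi]\doteq\mathbb E_{x\sim D}[\psi(x)]$ up to an additive tolerance. The model is polynomially equivalent to local differential privacy [KLN+11] and to extracting one bit from each sample [BD98].

A $k$-wise query is a function $\phi:X^k\to[-1,1]$, and it is answered by an estimate of $D^k[\phi]$. Examples include collision probabilities, rank correlations and tests of linear dependence. Whether queries of lower arity can replace it depends on the class $\mathcal D$ to which $D$ is known to belong. We ask for which classes this is possible.

Following [FG17], the *$r$-wise complexity* of a problem is the least positive integer $m$ such that $m$ $r$-wise queries of tolerance $1/m$ solve it with probability at least $2/3$. Let $S_{k,r}(\mathcal D,\tau)$ be the maximum, over all $k$-wise queries $\phi$, of the $r$-wise complexity of estimating $D^k[\phi]$ within $\tau$ for $D\in\mathcal D$.

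### 1.1 Previous work

Blum, Kalai and Wasserman [BKW03] introduced $k$-wise queries. For weak learning over a fixed distribution they replaced them by unary queries at a cost of $2^{O(k)}$.

Feldman and Ghazi [FG17] call $\mathcal D$ *$\gamma$-flat* if some distribution $D_*$ satisfies $D(x)\le\gamma D_*(x)$ for all $D\in\mathcal D$ and $x\in X$. Every class is $|X|$-flat. Their Theorem 1.3 gives
$$S_{k,1}(\mathcal D,\tau)=\tilde O(\gamma^{k-1}k^3/\tau^3).$$
Their Theorem 1.5, based on [SVW16], applies to all distributions when $\phi$ has a protocol with $b$ bits per party, and uses tolerance $\tau^{O(b)}/k$.

The lower bounds in this line of work concern specific algebraic classes: parities [Kea98], lines [Fel17] and hyperplanes [FG17]. Feldman's statistical dimension [Fel17] characterizes the complexity of a given problem, but it does not say which classes admit a hard query.

Two later works study a fixed pairwise query. Ghazi et al. [GKK+23] determine its error under non-interactive local privacy up to logarithmic factors, and give interactive upper bounds. Gopalan et al. [GMR+25] study its estimation by two parties who each hold a distribution. There $\tilde O(b/\tau^2)$ bits always suffice, so that model cannot exhibit a cost of $\tau^{-\Omega(b)}$.

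### 1.2 Our results

**Converse for flat distributions:** Flatness itself is not necessary for simulation. Point masses are far from flat, but a few queries identify the input. We therefore allow the center to be learned.

**Definition 1.1 (Flattening).** A distribution $\bar D$ is a *$(k,\Lambda,\delta)$-center* for $D$ if $D^k(E)\le\Lambda\bar D^k(E)+\delta$ for all $E\subseteq X^k$. Let $F_{k,r}(\mathcal D,\delta)$ be the least positive integer $T$ such that $T$ $r$-wise queries of tolerance $1/T$ suffice to find a $(k,T,\delta)$-center for the input $D\in\mathcal D$ with probability at least $2/3$.

A $\gamma$-flat class has $F_{k,r}\le\lceil\gamma^k\rceil$, without any queries. Our main result is that the cost of flattening governs the cost of simulation.

**Theorem 1.2.** *Let $\mathcal D$ be $\gamma$-flat and let $1\le r<k$.*

*(a) For every $\tau\in(0,1]$,*
$$S_{k,r}(\mathcal D,\tau)\le\big(F_{k,r}(\mathcal D,\tfrac{\tau}{4k})\cdot k\log(2\gamma)/\tau\big)^{O(1)}.$$

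*(b) For all $C\ge1$ and $\epsilon>0$ there is a constant $C'=C'(r,C,\epsilon)$ with the following property. If $S_{k,r}(\mathcal D,\tau)\le m/\tau^C$ for all $\tau\in(0,1]$, then for all $\delta\in(0,1]$,*
$$F_{k,r}(\mathcal D,\delta)\le\gamma^\epsilon(km/\delta)^{C'}.$$

Part (a) is the reduction of [FG17] with a learned center. Part (b) is the new lower bound: every class that is hard to flatten has a hard $k$-wise query. No algebraic structure is assumed, and $C'$ does not depend on $k$. The theorem therefore limits improvements to both the base and the exponent of $\gamma^{k-1}$.

**Corollary 1.3 (Upward collapse).** *Fix $r<k$, $C\ge1$ and $\epsilon>0$. If $\mathcal D$ is $\gamma$-flat and $S_{r+1,r}(\mathcal D,\tau)\le m/\tau^C$ for all $\tau\in(0,1]$, then $S_{k,r}(\mathcal D,\tau)\le\gamma^\epsilon(2m/\tau)^{O(1)}$.*

For example, if unary queries efficiently estimate all pairwise statistics over a class on $\{0,1\}^n$, then no statistic of fixed arity is exponentially hard at inverse polynomial accuracy. This is consistent with the strict hierarchy of [FG17], which concerns one learning problem for each arity.

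In the setting of [BKW03], Theorem 1.2 shows that the cost $2^{O(k)}$ can be improved only for classes that unary queries can learn accurately.

**Corollary 1.4.** *Let $\mathcal D$ consist of the labeled distributions of a Boolean concept class under a fixed marginal. If $S_{k,1}(\mathcal D,\tau)\le m/\tau^C$ for all $\tau\in(0,1]$, then the class can be learned with unary complexity $T=(km)^{O_C(1)}$ to error $2\ln(4T)/k$.*

**The factor $\gamma^\epsilon$:** A loss of nearly this size is unavoidable in Theorem 1.2(b).

**Theorem 1.5.** *For every $\epsilon>0$ and infinitely many $n$, there is a class $\mathcal D$ on a domain of size at most $2^n$ such that, for all $k\ge2$ and $\tau\in(0,1]$,*
$$S_{k,1}(\mathcal D,\tau)\le(2/\tau)^{O_{k,\epsilon}(1)}\qquad\text{and}\qquad F_{k,1}(\mathcal D,1/2)\ge2^{n^{1-\epsilon}}.$$

We do not know whether the factor is needed in Corollary 1.3. It becomes polylogarithmic if we start from triples and allow one extra reference distribution.

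**Theorem 1.6.** *Let $\mathcal D$ be $\gamma$-flat and $C\ge1$. Suppose that $S_{3,1}(\mathcal D\cup\{D_0\},\tau)\le m/\tau^C$ for every distribution $D_0$ and every $\tau\in(0,1]$. Then $S_{k,1}(\mathcal D,\tau)\le(2m\log(2\gamma)/\tau)^{O_{k,C}(1)}$.*

**Lower bound for low-communication queries:** The tolerance $\tau^{O(b)}$ comes from repeating a protocol $O(\log(1/\tau))$ times. One might hope to replace it by $\mathrm{poly}(\tau,2^{-b})$. This is impossible already for $k=2$.

**Theorem 1.7.** *There are constants $c,\tau_0,b_0>0$ such that, for all $b\ge b_0$ and $\tau\le\tau_0$, some total function $\phi:X^2\to\{\pm1\}$ has the following properties. It has a one-way public-coin protocol with at most $b$ bits and success probability $2/3$. Estimating $D^2[\phi]$ within $\tau$ has unary complexity at least $\tau^{-cb}$.*

## 2 Preliminaries

Domains and classes are finite, $\log$ denotes the binary logarithm, and running time is unrestricted. A *prior* is a distribution $\mu$ over $\mathcal D$. For a distribution $P$ over $X^r$, we use the average discrimination of [Fel17]:
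$$\kappa_r(\mu,P)\doteq\max_{\psi:X^r\to[-1,1]}\mathbb E_{D\sim\mu}\big|D^r[\psi]-P[\psi]\big|.$$
For distributions $P,Q$ on the same set, let $\mathrm{ex}_\Lambda(P,Q)\doteq\sum_x(P(x)-\Lambda Q(x))_+$. Thus $\bar D$ is a $(k,\Lambda,\delta)$-center for $D$ exactly when $\mathrm{ex}_\Lambda(D^k,\bar D^k)\le\delta$.

The first lemma is a form of the standard SQ adversary argument.

**Lemma 2.1.** *Suppose that $V:\mathcal D\to[-1,1]$ can be estimated within $\tau$ with $r$-wise complexity at most $q$. Let $\mu$ be a prior.*

*(a) For every $P$, $\ \mathbb E_{D,D'\sim\mu}|V(D)-V(D')|\le2\tau+24q^2\kappa_r(\mu,P)$.*

*(b) For every $D_0\in\mathcal D$, $\ \mathbb E_{D\sim\mu}|V(D)-V(D_0)|\le4\tau+24q^2\kappa_r(\mu,D_0^r)$.*

*Proof.* Run the algorithm and answer each query $\psi$ by $P[\psi]$. Let $e(D)$ be the probability that some answer is invalid for $D$. Markov's inequality and a union bound give $\mathbb E_\mu e(D)\le q^2\kappa_r(\mu,P)$.

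The output is within $\tau$ of $V(D)$ with probability at least $2/3-e(D)$. If $e(D),e(D')<1/6$, some output is therefore within $\tau$ of both $V(D)$ and $V(D')$. The remaining pairs have probability at most $12q^2\kappa_r(\mu,P)$, and their values differ by at most $2$. This proves (a). For (b), apply (a) to the equal mixture of $\mu$ and the point mass at $D_0$. ∎

A *search problem* assigns a nonempty set of valid solutions to each $D\in\mathcal D$.

**Theorem 2.2 ([Fel17]; see [FG17, Theorem 4.11]).** *Suppose that for every distribution $P$ over $X$ there is a solution $f_P$ with the following property: every prior $\mu$ supported on inputs for which $f_P$ is invalid has a query $\psi$ with $\Pr_\mu[|D[\psi]-P[\psi]|>t]\ge1/d$. Let $R\ge1$ be an upper bound on $\inf_{\bar D}\max_{D\in\mathcal D}\mathrm{KL}(D\|\bar D)$. Then the problem can be solved with probability $1-\beta$ using $O(dRt^{-2}\log(R/(t\beta)))$ unary queries of tolerance $t/3$.*

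**Corollary 2.3.** *Let $\mathcal D$ be $\gamma$-flat and $\kappa_0\in(0,1]$. Suppose that for every $P$ over $X^r$ there is a solution $f_P$ such that $\kappa_r(\mu,P)\ge\kappa_0$ for every prior $\mu$ supported on inputs for which $f_P$ is invalid. Then the problem can be solved with probability $0.9$ and $r$-wise complexity at most $(2r\log(2\gamma)/\kappa_0)^{c_0}$, where $c_0\ge1$ is an absolute constant.*

*Proof.* A random variable in $[0,2]$ with mean at least $\kappa_0$ exceeds $\kappa_0/2$ with probability at least $\kappa_0/4$. Apply Theorem 2.2 to $\{D^r:D\in\mathcal D\}$ with $R=r\log(2\gamma)$. ∎

## 3 Converse of the reduction for flat distributions

### 3.1 Upper bound

We need an averaged version of the hybrid argument in [FG17, Lemma 4.6]. It is used in both parts of Theorem 1.2.

**Lemma 3.1.** *For every prior $\mu$, distributions $\bar D$ over $X$ and $Q$ over $X^k$, $k$-wise query $\phi$ and $\Lambda\ge1$,*
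$$\mathbb E_\mu\big|D^k[\phi]-\bar D^k[\phi]\big|\le k\Lambda\,\kappa_1(\mu,\bar D)+2k\,\mathbb E_\mu\mathrm{ex}_\Lambda(D^k,Q).$$

*Proof.* For $x\in X^{j-1}$, let $\psi_x(y)\doteq\mathbb E_{z\sim\bar D^{k-j}}\phi(x,y,z)$. Telescoping gives
$$D^k[\phi]-\bar D^k[\phi]=\sum_{j=1}^k\mathbb E_{x\sim D^{j-1}}\big[D[\psi_x]-\bar D[\psi_x]\big].\tag{1}$$
Regard $|D[\psi_x]-\bar D[\psi_x]|\in[0,2]$ as a function of a $k$-tuple with prefix $x$. Its expectation under $D^k$ is at most $\Lambda$ times its expectation under $Q$, plus $2\,\mathrm{ex}_\Lambda(D^k,Q)$. Since $Q$ does not depend on $D$, averaging over $\mu$ gives the claim. ∎

*Proof of Theorem 1.2(a).* Let $T=F_{k,r}(\mathcal D,\tau/(4k))$. Run the flattening algorithm three times, and let $Q$ be the average of the $k$-th powers of its outputs. With probability at least $26/27$, the input belongs to
$$\mathcal D'\doteq\{D\in\mathcal D:\mathrm{ex}_{3T}(D^k,Q)\le\tau/(4k)\}.$$
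For a reference distribution $\bar D$, take the solution $\bar D^k[\phi]$. By Lemma 3.1, a prior on members of $\mathcal D'$ for which this solution is invalid has $\kappa_1(\mu,\bar D)\ge\tau/(6kT)$. Apply the unary case of Corollary 2.3 to $\mathcal D'$. ∎

### 3.2 Lower bound

We first describe the idea. Consider a prior whose members give nearly the same answer to any fixed $r$-wise query. If $r$ samples carry much information about $D$, we show that $r+1$ samples carry substantially more. Any such gap gives a hard query, by random coding. So if there is no hard query, $r$ samples must themselves reach the higher information level, with a smaller probability. Repeating the argument eventually contradicts $\gamma$-flatness.

#### 3.2.1 The information in $j$ samples

Fix a prior $\mu$ and a distribution $P$ over $X^r$, and write $\kappa=\kappa_r(\mu,P)$. Define
$$Q_j\doteq\mathbb E_\mu D^j,\qquad L_j(x)\doteq\frac{D^j(x)}{Q_j(x)},\qquad G_j(\Lambda)\doteq\Pr_{D\sim\mu,\ x\sim D^j}[L_j(x)>\Lambda].$$
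In this experiment $x$ has law $Q_j$. The function $G_j$ is non-increasing.

We use the positive semidefinite case of Grothendieck's inequality (see [AN06]). For a real positive semidefinite matrix $A$ and vectors $v_y$ of norm at most $1$,
$$\sum_{y,z}A_{yz}\langle v_y,v_z\rangle\le\frac\pi2\max_{\psi_y\in\{\pm1\}}\sum_{y,z}A_{yz}\psi_y\psi_z.\tag{2}$$

**Lemma 3.2 (One more sample adds information).** *Let $\Lambda,R\ge1$ and $\beta>0$. If $G_r(\Lambda)\ge\beta$ and $R^r(\pi\kappa+1/\Lambda)\le\beta^4/16$, then $G_{r+1}(R\Lambda)\ge\beta^2/(2r)$.*

*Proof.* Let $E_D\doteq\{y\in X^r:D^r(y)>\Lambda Q_r(y)\}$. Then $Q_r(E_D)\le1/\Lambda$ for every $D$. By Markov's inequality, $\Pr_\mu[y\in E_D]\le1/\Lambda$ for every $y$.

Let $A$ be the covariance matrix of the random vector $(D^r(y))_y$. For every query $\psi$,
$$\psi^{\mathsf T}A\psi\le\mathbb E_\mu(D^r[\psi]-P[\psi])^2\le2\kappa.$$
The functions $v_y:D'\mapsto\sqrt\Lambda\,\mathbf 1[y\in E_{D'}]$ have norm at most $1$ in $L^2(\mu)$. Hence (2) gives $\Lambda\,\mathbb E_{D'}\mathrm{Var}_D[D^r(E_{D'})]\le\pi\kappa$. Adding the squared mean, we get
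$$\mathbb E_{D'}Q_{2r}(E_{D'}\times E_{D'})=\mathbb E_{D',D}\big[D^r(E_{D'})^2\big]\le\frac{\pi\kappa+1/\Lambda}{\Lambda}.\tag{3}$$

Now draw $D\sim\mu$, and then draw $y$ and $z=(z_1,\dots,z_r)$ independently from $D^r$. Set $\xi=\beta^2/4$. Define a probability distribution over $X^{2r}$ by
$$\tilde Q(y,z)\doteq Q_r(y)\prod_{i=1}^r\frac{Q_{r+1}(y,z_i)}{Q_r(y)},$$
with value zero when $Q_r(y)=0$. We have three estimates.

1. By Jensen's inequality, $y,z\in E_D$ with probability at least $\beta^2$.
2. The probability that $y,z\in E_D$ and $D^{2r}(y,z)\le(\Lambda R^r/\xi)\,Q_{2r}(y,z)$ is at most $\Lambda R^r/\xi$ times the left side of (3). This is at most $\xi$.
3. Since $(y,z)$ has law $Q_{2r}$, the probability that $Q_{2r}(y,z)\le\xi\tilde Q(y,z)$ is at most $\xi$.

So with probability at least $\beta^2/2$ we have both $L_r(y)>\Lambda$ and $D^{2r}(y,z)>\Lambda R^r\tilde Q(y,z)$. In that event,
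$$\prod_{i=1}^rL_{r+1}(y,z_i)=L_r(y)^{r-1}\cdot\frac{D^{2r}(y,z)}{\tilde Q(y,z)}>(R\Lambda)^r.$$
Some factor then exceeds $R\Lambda$, and a union bound over $i$ finishes the proof. ∎

The next lemma turns a gap in information into a hard query. The construction is a wiretap code in the sense of Wyner [Wyn75], in which the receiver has $j$ samples and the eavesdropper has $r$-wise queries. The receiver uses Shannon's threshold decoder [Sha57].

**Lemma 3.3 (Simulation limits information).** *Let $j>r$, $\Lambda\ge1$ and $\tau\in(0,1]$. Suppose that $S_{j,r}(\mathcal D,\tau)\le q$, and set $\alpha=\tau/(200q^2)$. If $\kappa\le\alpha$ and $G_r(\Lambda)\le\alpha$, then $G_j(2\Lambda/\alpha^2)<9\tau$.*

To handle the eavesdropper we need an SQ analogue of channel resolvability [HV93]. It is proved in Appendix A.

**Proposition 3.4.** *Let $\nu$ be the empirical distribution of $N$ independent draws from $\mu$. For every $\Lambda\ge1$,*
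$$\mathbb E\,\kappa_r(\nu,P)\le\kappa+2G_r(\Lambda)+4\sqrt{\Lambda/N}.$$

*Proof of Lemma 3.3.* Let $N=\lceil\Lambda/\alpha^2\rceil$. Draw $D_1,\dots,D_N$ independently from $\mu$, and let $\nu$ be their empirical distribution. By Proposition 3.4, $\mathbb E\,\kappa_r(\nu,P)\le7\alpha$.

For $x\in X^j$, let $\mathrm{dec}(x)$ be the least $i$ with $D_i^j(x)>NQ_j(x)$, or $1$ if there is none. Let $p_{i\ell}\doteq\Pr_{x\sim D_i^j}[\mathrm{dec}(x)=\ell]$. For fixed $x$, the indices pass this test independently, each with probability at most $1/N$. Hence
$$\mathbb E\,p_{ii}\ge G_j(N)(1-1/N)^{N-1}\ge G_j(N)/e.$$

Choose independent uniform signs $\sigma_1,\dots,\sigma_N$ and consider the query $\phi(x)=\sigma_{\mathrm{dec}(x)}$. Its value on $D_i$ is $V_i=\sum_\ell\sigma_\ell p_{i\ell}$, so
$$\mathbb E_\sigma|V_i-V_{i'}|\ge\mathbb E_\sigma[\sigma_i(V_i-V_{i'})]=p_{ii}-p_{i'i}.$$
The average of $p_{i'i}$ over all pairs $(i,i')$ is $1/N$.

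Apply Lemma 2.1(a) to $\phi$ and $\nu$, and take expectations over the draws and the signs. This gives
$$G_j(N)/e-1/N\le2\tau+168q^2\alpha.$$
Since $1/N\le\alpha$, we obtain $G_j(N)\le3e\tau<9\tau$. Finally, $N\le2\Lambda/\alpha^2$. ∎

#### 3.2.2 Proof of Theorem 1.2(b)

**Parameters.** A query may ignore some of its arguments, so the hypothesis also bounds $S_{r+1,r}$. Lemma 3.3 therefore applies for $j\in\{r+1,k\}$ and every $\tau\in(0,1]$, with
$$\alpha=a(\tau)\doteq\tau^{2C+1}/(200m^2).$$
Let $s=\lceil2c_0r^2/\epsilon\rceil$, and define a decreasing sequence by
$$\beta_0=a\Big(\frac{\delta}{54k}\Big),\qquad\beta_{i+1}=a\Big(\frac{\beta_i^2}{18r}\Big).$$
Write $\eta=\beta_s$, and set
$$W=(\gamma^r/\eta)^{1/s},\qquad R=\frac{2W}{\eta^2},\qquad\Lambda_0=\frac{32R^r}{\eta^4},\qquad\Lambda_1=\frac{2\Lambda_0}{\eta^2},\qquad\kappa_0=\frac{\delta}{2k\Lambda_1}.$$
Then $\kappa_0\le\min\{\eta,1/(\pi\Lambda_0)\}$. With implied constants depending only on $r,C,\epsilon$, we have $1/\eta\le(km/\delta)^{O(1)}$, and so
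$$2\Lambda_1\le1/\kappa_0\le\gamma^{r^2/s}(km/\delta)^{O(1)}.\tag{4}$$

We apply Corollary 2.3 to the problem of finding a $(k,2\Lambda_1,\delta)$-center. Given $P$ over $X^r$, our solution is its first marginal $\bar D$. It suffices to show that every prior $\mu$ with $\kappa\doteq\kappa_r(\mu,P)\le\kappa_0$ satisfies
$$\mathbb E_\mu\,\mathrm{ex}_{2\Lambda_1}(D^k,\bar D^k)\le\delta.\tag{5}$$
Indeed, such a prior cannot be supported on inputs for which $\bar D$ is invalid.

**The information in $r$ samples is small.** We prove by downward induction on $i=s,\dots,0$ that
$$G_r(W^i\Lambda_0)\le\beta_i.$$
If $L_r(y)>\gamma^r/\eta$, flatness gives $Q_r(y)<\eta D_*^r(y)$. This event has probability at most $\eta$. Since $W^s\Lambda_0\ge\gamma^r/\eta$, the case $i=s$ follows.

Assume the claim for $i+1$. Lemma 3.3 with $j=r+1$ and $\tau=\beta_i^2/(18r)$ gives
$$G_{r+1}(RW^i\Lambda_0)\le G_{r+1}\big(2W^{i+1}\Lambda_0/\beta_{i+1}^2\big)<\frac{\beta_i^2}{2r}.$$
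Moreover,
$$R^r\Big(\pi\kappa+\frac1{W^i\Lambda_0}\Big)\le\frac{2R^r}{\Lambda_0}\le\frac{\beta_i^4}{16}.$$
Lemma 3.2 now rules out $G_r(W^i\Lambda_0)\ge\beta_i$, which completes the induction.

**The information in $k$ samples is small.** We have $G_r(\Lambda_0)\le\beta_0$. Lemma 3.3 with $j=k$ and $\tau=\delta/(54k)$ then gives
$$G_k(\Lambda_1)<\delta/(6k).$$

**The marginal is a center.** Note that $\kappa_1(\mu,\bar D)\le\kappa$ and $\mathbb E_\mu\mathrm{ex}_{\Lambda_1}(D^k,Q_k)\le G_k(\Lambda_1)$. Apply Lemma 3.1 with $Q=Q_k$ and $\phi=\mathrm{sign}(Q_k-\bar D^k)$ to obtain
$$\|Q_k-\bar D^k\|_1\le k\Lambda_1\kappa+2kG_k(\Lambda_1).$$
If $D^k(x)>2\Lambda_1\bar D^k(x)$, then $L_k(x)>\Lambda_1$ or $Q_k(x)>2\bar D^k(x)$. On the second event $Q_k\le2(Q_k-\bar D^k)$, so its probability is at most $\|Q_k-\bar D^k\|_1$. Therefore
$$\mathbb E_\mu\,\mathrm{ex}_{2\Lambda_1}(D^k,\bar D^k)\le k\Lambda_1\kappa+3kG_k(\Lambda_1)\le\delta,$$
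which is (5).

Corollary 2.3 finds the center with complexity $(2r\log(2\gamma)/\kappa_0)^{c_0}$. Use (4), the choice of $s$, and the bound $(\log(2\gamma))^{c_0}=O_\epsilon(\gamma^{\epsilon/2})$. Both this complexity and $2\Lambda_1$ are then at most $\gamma^\epsilon(km/\delta)^{O(1)}$. ∎

### 3.3 Applications to the hierarchy and to PAC learning

*Proof of Corollary 1.3.* An $(r+1,T,\delta)$-center $\bar D$ is also a $(1,T,\delta)$-center, so the measure $\min\{D,T\bar D\}$ has mass at least $1-\delta$. Its $k$-th power has mass at least $1-k\delta$ and lies below both $D^k$ and $T^k\bar D^k$. Thus $\bar D$ is a $(k,T^k,k\delta)$-center, and
$$F_{k,r}(\mathcal D,\tau/(4k))\le F_{r+1,r}(\mathcal D,\tau/(4k^2))^k.$$
Bound the right side by Theorem 1.2(b), with a sufficiently small multiple of $\epsilon/k$ in place of $\epsilon$. Then apply Theorem 1.2(a). ∎

*Proof of Corollary 1.4.* The class is $2$-flat. By Theorem 1.2(b), we can find a $(k,T,1/2)$-center $\bar D$ with complexity $T=(km)^{O_C(1)}$. Let $\rho=\sum_x\sqrt{D(x)\bar D(x)}$. Then
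$$\tfrac12\le\sum_{x\in X^k}\min\{D^k(x),T\bar D^k(x)\}\le\sqrt T\rho^k.$$
At each point, predict the label that is more likely under $\bar D$, and let $\theta$ be the error of this hypothesis. At a misclassified point, the correct label carries at most half of that point's mass under $\bar D$. The Cauchy–Schwarz inequality therefore gives $\rho^2\le1-\theta/2$. Hence $e^{-k\theta/2}\ge1/(4T)$. ∎

## 4 The factor $\gamma^\epsilon$

### 4.1 Separation of simulation from flattening

The induction above passes to ever rarer and more informative samples. The following class shows that such samples can indeed take the place of a center.

*Proof of Theorem 1.5.* Fix an integer $a>1/\epsilon$. For a large integer $t$, let $N=2^{t^a}$. Each function $f:[N]\to[N]$ defines a distribution $D_f$ as follows. Draw a length $\ell\in[t]$ with probability $w_\ell$ proportional to $2^{-\ell^a}$. Then output a list of $\ell$ independent pairs $(u,f(u))$, with $u$ uniform.

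Let $\mathcal D$ consist of all the $D_f$. We have $2^{-\ell^a}\le w_\ell\le2\cdot2^{-\ell^a}$. The domain has size at most $2^n$, where $n=2t^{a+1}+1$.

**Simulation.** Let $\ell_0$ be the least positive integer with $2^{-\ell_0^a}\le\tau/(4k)$. Then $\ell_0\ge2$, so $\ell_0\le2(\ell_0-1)$ and
$$2^{(k\ell_0)^a}\le B\doteq(4k/\tau)^{(2k)^a}.$$
If $k\ell_0>t$, then $N\le B$. Querying the mass of every list of length one with tolerance $1/(5N)$ recovers $f$, using $N^2$ queries.

Suppose instead that $k\ell_0\le t$. Define $\psi(x)=0$ unless $x$ has length $k\ell_0$. In that case, cut $x$ into $k$ blocks $x^1,\dots,x^k$ of length $\ell_0$, and set
$$\psi(x)=\sum_{\ell_1,\dots,\ell_k\le\ell_0}w_{\ell_1}\cdots w_{\ell_k}\,\phi(x^1_{\le\ell_1},\dots,x^k_{\le\ell_k})\in[-1,1].$$
Then $D_f[\psi]/w_{k\ell_0}$ is the contribution to $D_f^k[\phi]$ of the tuples whose lengths are all at most $\ell_0$. The other tuples have probability at most $2k\cdot2^{-\ell_0^a}\le\tau/2$. So one query of tolerance $\tau/(2B)$ suffices.

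**Flattening.** Let $\mu$ be the law of $D_f$ for uniform $f$, and let $P=\mathbb E_fD_f$. Changing one value of $f$ changes $D_f[\psi]$ by at most $2t/N$. The Efron–Stein inequality therefore gives $\kappa_1(\mu,P)\le2t/\sqrt N$.

Run a flattening algorithm of complexity $T$ with the answers $P[\psi]$. Its output $\bar D$ is independent of $f$, and some answer is invalid with probability at most $2tT^2/\sqrt N$.

A $(k,T,1/2)$-center must give mass at least $1/(2T)$ to the support of $D_f$. Each list lies in that support with probability at most $1/N$, so $\bar D$ is a center with probability at most $2T/N$. Thus
$$2/3\le2tT^2/\sqrt N+2T/N.$$
This gives $T=\Omega(N^{1/4}/\sqrt t)=2^{\Omega(n^{a/(a+1)})}$, which exceeds $2^{n^{1-\epsilon}}$ for large $t$. ∎

### 4.2 Reduction from triples

*Proof of Theorem 1.6.* Fix $D_0$ and write $\kappa(\mu)=\kappa_1(\mu,D_0)$. Apply Lemma 2.1(b) with accuracy $(\kappa(\mu)/2)^{1/(2C+1)}$, or with accuracy tending to zero if $\kappa(\mu)=0$. For every prior $\mu$ and every $3$-wise query $\chi$, this gives
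$$\mathbb E_\mu|D^3[\chi]-D_0^3[\chi]|\le52m^2\kappa(\mu)^{1/(2C+1)}.\tag{6}$$

Let $\mu_x$ be the posterior of $D$ given one sample $x$, and let $h_x$ be a query attaining $\kappa(\mu_x)$. Put $h_x=0$ if $x$ has probability zero. Consider
$$\chi(x,y,z)=\tfrac14\big(h_x(y)-D_0[h_x]\big)\big(h_x(z)-D_0[h_x]\big).$$
We have $D_0^3[\chi]=0$, while Jensen's inequality gives $\mathbb E_\mu D^3[\chi]\ge\frac14(\mathbb E_x\kappa(\mu_x))^2$. By (6),
$$\mathbb E_x\kappa(\mu_x)\le g(\kappa(\mu)),\qquad\text{where }g(u)=15mu^\theta\text{ and }\theta=\frac1{4C+2}.$$

This holds for every prior, and $g$ is increasing and concave. So the expected discrimination of the posterior after $j$ samples is at most the $j$-fold iterate $g^{(j)}(\kappa(\mu))$. When $\kappa(\mu)\le1$, identity (1) now yields
$$\mathbb E_\mu|D^k[\phi]-D_0^k[\phi]|\le\sum_{j=0}^{k-1}g^{(j)}(\kappa(\mu))\le225km^2\kappa(\mu)^{\theta^k}.$$
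Hence every prior supported on inputs for which the estimate $D_0^k[\phi]$ is invalid has $\kappa(\mu)\ge(\tau/(225km^2))^{\theta^{-k}}$. Apply Corollary 2.3. ∎

## 5 Lower bound for low-communication queries

Our query tests whether two inner products over a function field are equal, and the protocol evaluates them at a random place. This follows the random-prime protocol for integer inner product [CLV19]. Over the integers the cost cannot be made constant [GHRS26]. Adibelli and Tomon [AT26] use a random embedding of a number field in a similar way. The hard distributions come from Blom's key distribution scheme [Blo84], restricted to vectors whose entries have small degree.

*Proof of Theorem 1.7.* For every $h\in\{32,32^2,\dots\}$, the tower of [GS96] contains a function field over $\mathbb F_{1024}$ with genus $g\le h$ and at least $31h$ rational places. A function field of genus $g$ has a place of every degree at least $4g+3$ [Sti09, Corollary 5.2.10].

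Fix a rational place $\infty$ and the Riemann–Roch spaces $A=\mathcal L(5h\infty)$ and $B=\mathcal L(10h\infty)$. Then $1\in A$ and $A\cdot A\subseteq B$. Let $K$ be the residue field of a place of degree $7h$, and write $\bar u$ for the reduction of $u$ at that place. Reduction is injective on $A$, since $5h<7h$. With $p=1024^h$, the Riemann–Roch theorem gives
$$|A|\ge p^4,\qquad|K|=p^7,\qquad|B|\le p^{11}.$$

**The query.** Let $d=\lfloor(b-11)/20\rfloor$, and define
$$Y=\{(u,w)\in A^{d+1}\times A^{d+1}:u_1=1\},\qquad X=\{1,2\}\times Y,$$
$$E=\big\{((u,w),(v,z))\in Y^2:\langle v,w\rangle=\langle u,z\rangle\big\}.$$
Set $\phi((i,y),(i',y'))=1$ if $i=1$, $i'=2$ and $(y,y')\in E$. Otherwise set it to $-1$.

The first party sends $i$ and the values of $u$ and $w$ at a public random rational place other than $\infty$. This takes $20d+11\le b$ bits. The second party tests the equation at that place. A nonzero element of $B$ vanishes at no more than $10h$ of these places, and there are at least $30h$ of them. So the error is at most $1/3$.

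**The distributions.** For a uniformly random matrix $H\in K^{(d+1)\times(d+1)}$, let
$$Y_H=\{(u,w)\in Y:\bar w=H\bar u\}.$$
Let $U$ be uniform on $Y$. Let $U_H$ be uniform on $Y_H$, with $U_H=U$ if $Y_H$ is empty. The distribution $D_H$ is the equal mixture of $U_H$ on the first copy of $Y$ and $U_{H^{\mathsf T}}$ on the second. Let $\mu$ be the law of $D_H$, and let $D_0$ be uniform on $X$. Our class consists of $D_0$ and all the $D_H$.

**Unary queries see little.** Each point lies in $Y_H$ with probability $|K|^{-(d+1)}$, so
$$t\doteq\mathbb E|Y_H|=|A|^{2d+1}/|K|^{d+1}\ge p^{d-3}.$$
Distinct vectors $u$ have linearly independent reductions, because $u_1=1$. The vectors $H\bar u$ are therefore pairwise independent. Also, each $u$ occurs in at most one point of $Y_H$.

It follows that, for any query $\psi$, the variable $t^{-1}\sum_{y\in Y_H}\psi(y)$ has mean $U[\psi]$ and variance at most $1/t$. This variable equals $s_HU_H[\psi]$, where $s_H=|Y_H|/t$. Taking $\psi=1$ gives $\mathbb E(s_H-1)^2\le1/t$. Hence $\mathbb E|U_H[\psi]-U[\psi]|\le2/\sqrt t$, and
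$$\kappa_1(\mu,D_0)\le2/\sqrt t.\tag{7}$$

**The pairwise query sees a difference.** Let $\rho=|E|/|Y|^2$. For fixed $u,v$, the map $(w,z)\mapsto\langle v,w\rangle-\langle u,z\rangle$ is $\mathbb F_{1024}$-linear with values in $B$. Thus $\rho\ge1/|B|$.

The linear map $H\mapsto(H\bar u,H^{\mathsf T}\bar v)$ has rank $2d+1$, since after changes of basis it reads one column and one row. Its image is the hyperplane $\langle\bar v,\bar w\rangle=\langle\bar u,\bar z\rangle$. Each pair in $E$ therefore belongs to $Y_H\times Y_{H^{\mathsf T}}$ with probability $|K|^{-(2d+1)}$, and
$$\mathbb E\big[s_Hs_{H^{\mathsf T}}\,(U_H\times U_{H^{\mathsf T}})(E)\big]=\frac{|E|}{t^2|K|^{2d+1}}=|K|\rho.$$
By the Cauchy–Schwarz inequality, $\mathbb E|s_Hs_{H^{\mathsf T}}-1|\le3/\sqrt t$. Consequently,
$$\mathbb E\,D_H^2[\phi]-D_0^2[\phi]=\frac{\mathbb E(U_H\times U_{H^{\mathsf T}})(E)-\rho}{2}\ge\frac{(|K|-1)\rho-3/\sqrt t}{2}\ge\frac1{4p^4}-\frac2{\sqrt t}.\tag{8}$$

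**Conclusion.** Choose the largest admissible $h$ for which $\tau\le p^{-5}$. It exists when $\tau_0$ is small enough. Then $\tau\le p^{-4}/32$, and maximality gives $p>\tau^{-1/160}$.

Suppose that estimation has unary complexity $q$. Lemma 2.1(b), together with (7) and (8), gives
$$\frac1{8p^4}\le\frac{50q^2}{\sqrt t}.$$
Since $p\ge400$, we get $q\ge p^{(d-13)/4}\ge\tau^{-(d-13)/640}$ for $d>13$. This is $\tau^{-\Omega(b)}$. ∎

## 6 Corollaries for other models

The unary complexity of estimating a statistic is polynomially related to the number of randomizer calls made by a locally private algorithm with constant privacy parameter [KLN+11]. The same holds for the number of samples in the one-bit sampling model [BD98]. These simulations lose a small amount of success probability, which taking a median restores.

Thus Corollary 1.3 with $r=1$, Theorem 1.6 and Theorem 1.7 also hold in both models, with different constants. In particular, a pairwise statistic with a $b$-bit protocol can require $\tau^{-\Omega(b)}$ locally private responses, even with interaction.

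## A Omitted proofs

### A.1 Proof of Proposition 3.4

Let $D_1,\dots,D_N$ be the draws, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. We apply symmetrization and then the contraction inequality for the $1$-Lipschitz function $|\cdot|$ [SB14, Lemmas 26.2 and 26.9]:
$$\mathbb E\,\kappa_r(\nu,P)\le\kappa+2\,\mathbb E\max_\psi\frac1N\sum_i\sigma_i\big|D_i^r[\psi]-P[\psi]\big|\le\kappa+2\,\mathbb E\Big\|\frac1N\sum_i\sigma_i(D_i^r-P)\Big\|_1.$$

Write $D_i^r=A_i+B_i$, where $A_i$ is the restriction of $D_i^r$ to $\{y:D_i^r(y)\le\Lambda Q_r(y)\}$. We bound the three contributions to the expected norm separately.

- The terms $B_i$ contribute at most $\mathbb E\|B_1\|_1=G_r(\Lambda)$.
- The term $P$ contributes $\mathbb E|N^{-1}\sum_i\sigma_i|\le1/\sqrt N$.
- Since $\mathbb E A_i(y)^2\le\Lambda Q_r(y)^2$, the terms $A_i$ contribute at most $\sum_y\sqrt{\mathbb EA_1(y)^2/N}\le\sqrt{\Lambda/N}$.

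Adding these bounds and using $\Lambda\ge1$ proves the proposition. ∎
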